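\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{One Excitatory Layer Is Not Enough:\\
Depth and Inhibition in Affine Spiking Neural Networks With Bounded Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Affine spiking neural networks consist of single-spike neurons with linear
responses and positive synaptic weights, placed between an affine encoder and
an affine decoder. Positivity makes these networks stable. We show that, for one
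spiking layer, it also has a superpolynomial cost. We measure a network by its
\emph{complexity}, which bounds both its size and the range of its parameters.
For large $n$, the least complexity with which one excitatory layer approximates
$\max\{|x|^2,|y|^2\}$ or $\cos(n(|x|^2-|y|^2))$ on $[0,1]^n\times[0,1]^n$ to
accuracy $n^{-3}$ is $n^{\Theta(\sqrt n)}$. For the second function, the lower
bound already holds at constant accuracy. Polynomial complexity suffices if one
adds a second excitatory layer, or a single inhibitory neuron that fires at a
fixed time. The lower bound also holds for ReLU networks with two hidden layers,
nonnegative weights between these layers, and output weights of either sign. It
rests on a new estimate for high-dimensional oscillatory integrals whose phase
is a quadratic plus a nonnegative combination of ReLUs.
\end{abstract}

\section{Introduction}

A spiking neural network (SNN) computes with the times at which its neurons fire
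\cite{Maass}. This makes it attractive for low-power hardware, but difficult to
train. An inhibitory input can stop a membrane potential just short of its
threshold, so a small change of parameters can move a spike by a large amount or
remove it altogether.

Neuman, Dold and Petersen \cite{NDP} avoid this problem by allowing only
excitatory synapses. Negative coefficients are confined to an affine encoder and
an affine decoder. The resulting \emph{affine SNNs} depend continuously on their
parameters. They are universal and approximate Barron functions at a
dimension-independent rate. For a given number of bounded parameters, their
generalization bounds grow only logarithmically with the depth.

Two basic questions remain. The first is whether anything is lost by giving up
inhibition. The second is whether anything is gained from depth: the
universality and Barron results of \cite{NDP} use a single spiking layer. Both
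questions call for a lower bound against a linear combination of excitatory
neurons with coefficients of either sign.

In this work, we prove such a bound and show that it is sharp up to the constant
in the exponent. Our target functions compare the energies of two signals
$x,y\in[0,1]^n$:
\begin{equation}\label{eq:targets}
 f_n(x,y)\coloneqq\cos\big(n(|x|^2-|y|^2)\big),\qquad
 g_n(x,y)\coloneqq\max\{|x|^2,|y|^2\},
\end{equation}
where $|\cdot|$ is the Euclidean norm. The \emph{complexity} of a network bounds
its size, the magnitudes of its parameters, and the reciprocals of its synaptic
weights (Definition~\ref{def:complexity}). For all large $n$, we obtain the
following.
\begin{enumerate}
\item \emph{One excitatory layer fails.} An affine SNN of depth one and
complexity at most $n^{\sqrt n/40}$ has correlation at most $n^{-\sqrt n/8}$
with $f_n$ under the uniform distribution. It therefore does essentially no
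better than the zero function. It also cannot approximate $g_n$ to accuracy
$n^{-3}$ (Theorem~\ref{thm:lower}).
\item \emph{The order of the exponent is right.} At depth one, complexity
$n^{O(\sqrt n)}$ gives accuracy $n^{-3}$ for both targets
(Theorem~\ref{thm:upper}).
\item \emph{A second layer or one inhibitory neuron removes the obstruction.}
With either addition, every ReLU network with two hidden layers can be
approximated on the unit cube at polynomial cost (Theorem~\ref{thm:remedies}).
This covers $f_n$ and $g_n$. For $g_n$, three non-input neurons in two layers
are enough (Theorem~\ref{thm:full}).
\end{enumerate}
To our knowledge, these are the first superpolynomial approximation separations
in this model between two fixed depths, and between networks of the same depth
with and without inhibition.

The difficulty is that one excitatory layer is already very strong. A single
neuron can approximate $|x|^2$. On a sphere or on the Boolean cube, one layer
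emulates \emph{all} ReLU networks with two hidden layers at polynomial cost
(Theorem~\ref{thm:remedies}(iii)). Hence no argument confined to these domains
can prove our lower bound. Instead, we use that the membrane potential at a
fixed time is a convex function of the input with a limited number of kinks.
This leads to an oscillatory integral estimate, Theorem~\ref{thm:osc}, which is
the main technical contribution.

\subsection{Related work}

\paragraph{Feedforward neural networks.}
Exponential separations between one and two hidden layers go back to Eldan and
Shamir \cite{ES} and Daniely \cite{Daniely}; see also \cite{Venturi,BGO}.
Oscillating functions of a quadratic form are standard targets in that
literature, and $f_n$ is of this type. Bounding the correlation of each unit
with the target is also a standard strategy \cite{Hajnal}. The units in these
approximation results are ridge functions, whereas ours are nonlinear functions
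of an entire hidden layer.

At larger depths, lower bounds for regular targets meet barriers from circuit
complexity \cite{VS}. Safran \cite{Safran} recently separated all adjacent
depths, using distributions supported at exponential radius. He also separated
two from three hidden layers for exact representation on the cube. His results
allow arbitrary weights. Ours restricts the magnitudes of the weights and the
signs in one layer, but holds at constant error, under the uniform distribution,
for a target with polynomial Lipschitz constant.

Lower bounds for monotone and input convex networks \cite{Amos} are proved in
\cite{MR,HL}. They do not allow the output layer to subtract, as an affine
decoder does. The effect of a single inhibitory neuron is reminiscent of
Valiant's theorem on a single subtraction in arithmetic circuits \cite{Valiant}.

\paragraph{Spiking neural networks.}
Singh, Fono and Kutyniok \cite{SFK} showed that SNNs with weights of both signs
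emulate ReLU networks, and that positive weights give concave, monotone spike
times. The number of causal regions is studied in \cite{DP,SMK,DEP}. In
particular, \cite{SMK} constructs excitatory networks whose number of regions
grows exponentially with the depth, and \cite{DP} bounds the approximation error
of a related model from below in terms of this number. A single neuron can
already have exponentially many regions \cite{SFK}, and our proof does not count
them. From \cite{NDP} we take the model and the approximation of a minimum by
one neuron.

\paragraph{Oscillatory integrals.}
In one dimension, convexity of the phase forces cancellation by van der Corput's
lemma \cite[Chapter VIII]{Stein}. Applied along lines, this gains only a
polynomial factor. Our proof draws on three further classical ideas: reducing an
integral over a polytope to its facets with the radial vector field
\cite{Lasserre}, recursive steepest descent \cite{HV}, and choosing a nearest
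point on each face, as in Rogers' dissection \cite{Rogers}. The new ingredient
is a deformation under which all jump terms have nonnegative amplitude. Their
total mass is then bounded independently of the number of kinks.

\section{Notions of spiking neural networks}

\subsection{Spiking neural network model}

We use the model of \cite{NDP} with scalar output. Let
$\varrho(t)\coloneqq\max\{t,0\}$.

\begin{definition}\label{def:snn}
An affine SNN on $[0,1]^N$ is built on a finite directed acyclic graph without
isolated nodes. Each edge, or synapse, $(u,v)$ has a weight
$\mathsf w_{(u,v)}>0$ and a delay $d_{(u,v)}\ge0$. The sources are the input
neurons. Their spike times are affine functions of the input. Every other neuron
$v$ has potential and spike time
\begin{equation}\label{eq:model}
 P_v(\tau)\coloneqq\sum_{(u,v)}\mathsf w_{(u,v)}\,
 \varrho(\tau-t_u-d_{(u,v)}),\qquad
 t_v\coloneqq\min\{\tau\colon P_v(\tau)=1\}.
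\end{equation}
The realization is an affine function of the spike times of the sinks. The two
affine maps are called the encoder and the decoder. The depth is the number of
edges on a longest directed path.
\end{definition}

We call $t_u+d_{(u,v)}$ the \emph{arrival time} of the synapse $(u,v)$. Next, we
allow the smallest possible amount of inhibition.

\begin{definition}
An affine SNN with one inhibitory neuron is defined in the same way, except that
one input neuron fires at time $0$ for every input and has negative outgoing
weights. We require that every neuron fires for every input in $[0,1]^N$.
\end{definition}

\subsection{Ridge sums and complexity}

A \emph{ridge sum with $k$ terms} is a function
$b+\sum_{l=1}^k c_l\,\varrho(\ell_l(x))$ with affine functions $\ell_l$. It is
\emph{positive} if all $c_l\ge0$. No sign condition is imposed on $b$ or on the
coefficients of the $\ell_l$. In an affine SNN of depth one, each potential
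$P_v(\tau)$ at a fixed time $\tau$ is a positive ridge sum of the input.

A \emph{ReLU network with two hidden layers} is a function
$b+\sum_v c_v\,\varrho(\varphi_v(x))$ with ridge sums $\varphi_v$ and real
coefficients $c_v$. It is \emph{sign-constrained} if, for each $v$, either
$\varphi_v$ or $-\varphi_v$ is a positive ridge sum.

\begin{definition}\label{def:complexity}
The complexity of an SNN is the least $M\ge2$ that bounds the input dimension,
the numbers of neurons and synapses, the absolute values of all parameters
including those of the encoder and decoder, and all $1/|\mathsf w_{(u,v)}|$. The
complexity of a ridge sum or a ReLU network is the least $M\ge2$ that bounds the
input dimension, the number of ReLUs, and the absolute values of all
coefficients.
\end{definition}

\subsection{Model discussion}

The covering number bounds of \cite[Section 4]{NDP} depend on the size of the
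network, an upper bound on its parameters, and a lower bound on its synaptic
weights. Definition~\ref{def:complexity} combines these three quantities. Thus a
lower bound on the complexity says that a network is very large or has extreme
parameters. As in the approximation theorems of \cite{NDP}, the output is not
clipped. Clipping would add a further nonlinear layer.

\section{Lower bounds for one excitatory layer}\label{sec:lower}

The following estimate drives all our lower bounds. Its proof is given in
Appendix~\ref{app:osc}.

\begin{theorem}\label{thm:osc}
Let $n\ge35^2$, let $\omega\ge n$, and let $G$ be a positive ridge sum with $k$
terms on $\R^n$. Then, for every integer $0\le m\le n/2$,
\begin{equation}\label{eq:osc}
 \bigg|\int_{[0,1]^n}e^{\ii(G(x)+\omega|x|^2)}\dd x\bigg|
 \le\Big(\frac2{\sqrt n}\Big)^{m}
 +\big(10(k+n)\big)^m\Big(\frac{35}{\sqrt n}\Big)^{n/4}.
\end{equation}
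\end{theorem}

\begin{remark}
The estimate is uniform in the coefficients of $G$, and no general position of
its kinks is assumed. Positivity is essential. A ridge sum with negative
coefficients and polynomially many terms can approximate $-n|x|^2$, and then the
integral with $\omega=n$ is close to $1$.
\end{remark}

Let us describe the proof in words. We dilate about the minimizer of the phase
by a complex factor. By convexity, this damps the integrand away from the
minimizer. What remains are integrals over the facets of the domain and the
kinks of $G$. They have the same form as the original integral, in one dimension
less. Their total mass is smaller by a factor $2/\sqrt n$, however many of them
there are. Repeating this $m$ times gives the first term of \eqref{eq:osc}. The
second term accounts for neighborhoods of the minimizers, which have very small
volume as long as the dimension stays above $n/2$.

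A spike time is, up to a small error, a superposition of the functions
$e^{\ii\lambda P_v(\tau)}$. The frequency $\lambda$ can have either sign, which
is why the targets \eqref{eq:targets} involve two signals. For $\lambda\ge0$,
the phase $\lambda P_v(\tau)+n|x|^2-n|y|^2$ is convex in $x$. For $\lambda<0$,
it is concave in $y$. This yields the main lower bound, proved in
Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
The following holds for all sufficiently large $n$. Let
$R\colon[0,1]^{2n}\to\R$ be the realization of an affine SNN of depth one, or a
sign-constrained ReLU network with two hidden layers. Suppose that the
complexity is at most $n^{\sqrt n/40}$. Then
\begin{equation}\label{eq:corr}
 \bigg|\int_{[0,1]^{2n}}R\,f_n\bigg|\le n^{-\sqrt n/8}.
\end{equation}
Moreover, with all norms taken over $[0,1]^{2n}$,
\begin{align}
 \|R-f_n\|_{L^2}^2&\ge\|f_n\|_{L^2}^2-2n^{-\sqrt n/8},\qquad
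 \|R-f_n\|_{L^1}\ge\tfrac12-n^{-\sqrt n/8},\label{eq:errf}\\
 \|R-g_n\|_{L^1}&\ge\tfrac1{14}\,n^{-5/2}.\label{eq:errg}
\end{align}
\end{theorem}

These bounds hold for every member of the hypothesis class. They therefore apply
to every training procedure that stays in the class, whatever the sample size.

\section{Expressivity of affine SNNs}\label{sec:upper}

\subsection{A matching construction at depth one}

The exponent $\sqrt n$ has a simple origin. Split the coordinates into about
$\sqrt n$ blocks of size about $\sqrt n$. The energy of one block is close to a
maximum of $n^{O(\sqrt n)}$ affine functions. The vector of block energies can
be resolved on a grid with $n^{O(\sqrt n)}$ points. This gives the following
result, proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for all sufficiently large $n$,
each of $f_n$ and $g_n$ is approximated uniformly on $[0,1]^{2n}$, with error at
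most $n^{-3}$, by an affine SNN of depth one and complexity at most
$n^{C\sqrt n}$.
\end{theorem}

\subsection{Depth, inhibition, and normalized inputs}

Each of three small changes to the setting removes the lower bound. A proof is
given in Appendix~\ref{app:remedies}.

\begin{theorem}\label{thm:remedies}
There is a universal constant $C$ with the following property. Let $F$ be a ReLU
network with two hidden layers on $[0,1]^N$, with weights of arbitrary signs and
complexity at most $M$. Let $\varepsilon\in(0,1/2)$. Then $F$ is approximated
uniformly, with error at most $\varepsilon$ and complexity at most
$(M/\varepsilon)^C$,
\begin{enumerate}
\item[(i)] on $[0,1]^N$, by an affine SNN of depth two;
\item[(ii)] on $[0,1]^N$, by an affine SNN of depth one with one inhibitory
neuron;
\item[(iii)] by an affine SNN of depth one, on any given
$\Omega\subset[0,1]^N$ on which $|x|^2$ agrees with an affine function whose
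coefficients are at most $M$ in absolute value.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (iii) applies to $\{0,1\}^N$ and to the intersection of the cube with any
sphere centered in the cube. After an affine change of variables, it covers the
targets of \cite{Daniely}, which are exponentially hard for ReLU networks with
one hidden layer and at most exponential weights. Together with
Theorem~\ref{thm:lower}, this gives a precise form, at depth one, to the view
expressed in \cite{NDP} that affine SNNs lie between shallow and deep ReLU
networks.
\end{remark}

\begin{remark}
The inhibitory neuron in (ii) carries no information about the input. It sets a
deadline: a neuron that has not fired by time $0$ is brought to a known
potential and then performs a second computation. The resulting spike times are
discontinuous in the input. The construction thus uses the very effect that
positivity was introduced to exclude.
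\end{remark}

\section{Full separation}

We now combine the two preceding sections. The proof is in
Appendix~\ref{app:full}.

\begin{theorem}\label{thm:full}
There is a universal constant $C$ such that the following holds for all
sufficiently large $n$. Consider the least complexity needed to approximate
$f_n$, or $g_n$, uniformly on $[0,1]^{2n}$ with error at most $n^{-3}$.
\begin{enumerate}
\item For affine SNNs of depth one, it lies between $n^{\sqrt n/40}$ and
$n^{C\sqrt n}$.
\item For affine SNNs of depth two, it is at most $n^C$. For $g_n$, this bound
is attained with three non-input neurons.
\item For affine SNNs of depth one with one inhibitory neuron, it is at most
$n^C$.
\item For ReLU networks with two hidden layers, it is at most $n^C$. For
sign-constrained ones, it is at least $n^{\sqrt n/40}$.
\end{enumerate}
\end{theorem}

\section{Discussion}

An affine encoder and decoder make one excitatory layer universal, but they do
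not efficiently replace inhibition. For the targets considered here, a second
excitatory layer does. That layer preserves the continuity and generalization
theory of \cite{NDP}, so the separation gives a concrete reason to use depth in
this model. Part (iii) of Theorem~\ref{thm:remedies} also shows that these
targets cannot reveal the separation on binary or norm-normalized inputs.

The lower bound has three limitations.
\begin{enumerate}
\item It needs a bound on the parameters, although a very generous one. We do
not know whether it holds for size alone.
\item It concerns depth one. By Theorem~\ref{thm:remedies}(i), a corresponding
bound at depth two would imply one for ReLU networks with two hidden layers and
unrestricted signs.
\item It uses the convexity of the linear response. Saturating and leaky
responses are not covered.
\end{enumerate}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:osc}}\label{app:osc}

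The constant term of $G$ is irrelevant. We append $n$ terms of weight zero whose
directions are the coordinate vectors, and rename $k+n$ as $k$. Thus $k\ge n$
and
\[
 G(x)=\sum_{l=1}^k w_l\,\varrho(a_l\cdot x-b_l),\qquad w_l\ge0 .
\]
A \emph{$j$-cell} is a set
\[
 X=\{x\in Y\cap[0,1]^n\colon a_l\cdot x\in I_l\text{ for all }l\},
\]
where $Y$ is an affine subspace of dimension $j$ and the $I_l$ are closed,
possibly unbounded, intervals. Integrals over $X$ and its volume $|X|$ refer to
$j$-dimensional Lebesgue measure on $Y$. Fix $m$ as in the theorem, and set
\[
 \alpha\coloneqq\frac2{\sqrt n},\qquad
 \beta_\nu\coloneqq(10k)^\nu\Big(\frac{35}{\sqrt n}\Big)^{n/4},\qquad
 \omega_\nu\coloneqq n\Big(1-\frac1n\Big)^{m-\nu}
 \qquad(0\le\nu\le m).
\]
Bernoulli's inequality gives $\omega_\nu\ge n/2$. The theorem is the case
$\nu=m$, $X=[0,1]^n$, $\xi=0$ of the following lemma.

\begin{lemma}\label{lem:cell}
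Let $0\le\nu\le m$ and $j=n-m+\nu$. For every $j$-cell $X$, every
$\omega\ge\omega_\nu$, and every real affine function $\xi$,
\[
 \bigg|\int_X e^{\ii(G(x)+\omega|x|^2+\xi(x))}\dd x\bigg|
 \le\alpha^\nu|X|+\beta_\nu .
\]
\end{lemma}

\begin{proof}
We use induction on $\nu$. The case $\nu=0$ is trivial. Let $\nu\ge1$, and
assume $|X|>0$. By shrinking the intervals of the appended indices, we may write
$X=\{x\in Y\colon a_l\cdot x\in I_l\text{ for all }l\}$. Let
$\Theta\coloneqq G+\omega|\cdot|^2+\xi$.

\medskip\noindent\emph{Step 1: centering at the minimizer.}
Let $c$ minimize $\Theta$ on $X$, and put $s_l\coloneqq a_l\cdot c$. Let $q_l$
be the convex function that equals $w_l\varrho(s-b_l)$ for $s\in I_l$ and
$+\infty$ elsewhere. The $q_l$ and the constraint $x\in Y$ are polyhedral, so
the subdifferential sum and chain rules apply without an interior point
condition \cite[Theorems 23.8 and 23.9]{Rock}. They give $p_l\in\partial
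q_l(s_l)$ such that $2\omega c+\nabla\xi+\sum_lp_la_l$ is orthogonal to $Y-c$.
Define
\[
 \psi_l(s)\coloneqq w_l\varrho(s-b_l)-w_l\varrho(s_l-b_l)-p_l(s-s_l),\qquad
 H(x)\coloneqq\sum_l\psi_l(a_l\cdot x).
\]
Then $H-G$ is affine, and
\begin{equation}\label{eq:center}
 \Theta(x)=\Theta(c)+H(x)+\omega|x-c|^2\qquad(x\in Y).
\end{equation}
Each $\psi_l$ is convex, vanishes at $s_l$, and is nonnegative on $I_l$.

For $s\in I_l$, put $\delta_l(s)\coloneqq(s-s_l)\psi_l'(s)$. Here the derivative
is taken from the side facing $s_l$, and $\delta_l(s_l)\coloneqq0$. By
convexity, $\delta_l$ is nonnegative and does not decrease as $s$ moves away
from $s_l$ within $I_l$. Set $D(x)\coloneqq\sum_l\delta_l(a_l\cdot x)\ge0$ for
$x\in X$.

Let $\mathcal Z$ be the set of hyperplanes of $Y$ that meet $X$ and have the
form $\{x\in Y\colon a_l\cdot x=b\}$, where $a_l\cdot x$ is nonconstant on $Y$
and $b$ is $b_l$ or an endpoint of $I_l$. Then $\#\mathcal Z\le3k$, and
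$h_Z\coloneqq\operatorname{dist}(c,Z)\le\sqrt n$ for $Z\in\mathcal Z$. These
hyperplanes cover the boundary of $X$ in $Y$ and cut $X$ into finitely many
polytopes $Q$. In the interior of each $Q$, the function $D$ is linear in $x-c$,
and $H=H_Q+D$ for a constant $H_Q$.

\medskip\noindent\emph{Step 2: complex dilation.}
Let $0\le t\le T\coloneqq n^{-1/2}$ and $z\coloneqq1+\ii t$. On $Y$, define
\[
 \Theta_t\coloneqq H+\omega(1-t^2)|x-c|^2,\qquad
 A_t\coloneqq\one_X\,e^{-tD-2t\omega|x-c|^2},\qquad
 U_t\coloneqq A_te^{\ii\Theta_t}.
\]
In the interior of $Q$, we have
$U_t=\exp\big(\ii(H_Q+zD+\omega z^2|x-c|^2)\big)$. Since
$(x-c)\cdot\nabla D=D$ there, differentiation gives
\begin{equation}\label{eq:euler}
 \partial_t(z^jU_t)
 =\ii z^{j-1}\big(j+\ii zD+2\ii\omega z^2|x-c|^2\big)U_t
 =\ii z^{j-1}\operatorname{div}_Y\big((x-c)U_t\big).
\end{equation}
Put $J(t)\coloneqq z^j\int_XU_t$. By \eqref{eq:center}, the quantity we must
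bound is $|J(0)|$.

We apply the divergence theorem on each $Q$ and sum. A hyperplane through $c$
contributes nothing, because $x-c$ is tangent to it. We remove these hyperplanes
from $\mathcal Z$. For each remaining $Z$, the normal component of $x-c$ on $Z$,
pointing away from $c$, is $h_Z$. Define the jump
\[
 B_{Z,t}(x)\coloneqq\lim_{\lambda\uparrow1}A_t(c+\lambda(x-c))
 -\lim_{\lambda\downarrow1}A_t(c+\lambda(x-c))\qquad(x\in Z).
\]
The phase $\Theta_t$ is continuous, so \eqref{eq:euler} yields
\begin{equation}\label{eq:Jprime}
 J'(t)=\ii z^{j-1}\sum_{Z\in\mathcal Z}h_Z\int_ZB_{Z,t}\,e^{\ii\Theta_t}.
\end{equation}
The same use of the divergence theorem for the real vector field $(x-c)A_t$
gives
\begin{equation}\label{eq:mass}
 \sum_{Z\in\mathcal Z}h_Z\int_ZB_{Z,t}
 =\int_X\big(j-tD-4t\omega|x-c|^2\big)A_t
 \le n\int_Xe^{-2t\omega|x-c|^2}\dd x .
\end{equation}

\medskip\noindent\emph{Step 3: each jump is a mixture of cells.}
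On $Y$, we can write $A_t(x)=\prod_l\gamma_l(a_l\cdot x)$. Here
$\gamma_l(s)\coloneqq\one_{I_l}(s)e^{-t\delta_l(s)}$, with an additional factor
$e^{-2t\omega(s-s_l)^2}$ for each of the $n$ appended indices. Every $\gamma_l$
takes values in $[0,1]$, has finitely many discontinuities, and does not
increase as $s$ moves away from $s_l$.

Fix $Z\in\mathcal Z$, and let $\mathcal I$ be the set of indices $l$ for which
$a_l\cdot x$ is nonconstant on $Z$. For $l\in\mathcal I$, the function
$\gamma_l$ is continuous at $a_l\cdot x$ for almost every $x\in Z$. For
$l\notin\mathcal I$, the value $\gamma_l(a_l\cdot(c+\lambda(x-c)))$ does not
depend on $x\in Z$ and is nonincreasing in $\lambda>0$. Hence there is a
constant $\kappa\in[0,1]$ such that
\[
 B_{Z,t}(x)=\kappa\prod_{l\in\mathcal I}\gamma_l(a_l\cdot x)
 \qquad\text{for almost every }x\in Z.
\]
Also, $B_{Z,t}$ vanishes outside $[0,1]^n$. Now
$\gamma_l=\int_0^1\one_{\{\gamma_l>\theta\}}\dd\theta$, and each set
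$\{\gamma_l>\theta\}$ is an interval. For $l\in\mathcal I$, closing this
interval changes the corresponding subset of $Z$ by a null set. It follows that
\[
 B_{Z,t}=\kappa\int_{[0,1]^{\mathcal I}}\one_{X_\theta}\dd\theta
 \qquad\text{almost everywhere on }Z,
\]
where every $X_\theta\subset Z$ is a $(j-1)$-cell.

The phase $\Theta_t$ equals $G+\omega(1-t^2)|\cdot|^2$ plus an affine function,
and $\omega(1-t^2)\ge\omega_{\nu-1}$. We apply the induction hypothesis to each
$X_\theta$ and average over $\theta$. This gives
\begin{equation}\label{eq:face}
 \bigg|\int_ZB_{Z,t}\,e^{\ii\Theta_t}\bigg|
 \le\alpha^{\nu-1}\int_ZB_{Z,t}+\beta_{\nu-1}.
\end{equation}

\medskip\noindent\emph{Step 4: integration in $t$.}
We have $1\le|z|$ and $|z|^j\le(1+1/n)^{n/2}<2$. Combining \eqref{eq:Jprime},
\eqref{eq:mass} and \eqref{eq:face}, we obtain
\begin{equation}\label{eq:Jbound}
 |J'(t)|\le2\alpha^{\nu-1}\,n\int_Xe^{-2t\omega|x-c|^2}\dd x
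 +6k\sqrt n\,\beta_{\nu-1}.
\end{equation}
Since $2\omega\ge n$,
\[
 n\int_0^Te^{-2t\omega|x-c|^2}\dd t\le\min\big\{\sqrt n,\,|x-c|^{-2}\big\}.
\]
This is at most $1/\sqrt n$ outside the ball $\{|x-c|^2\le\sqrt n\}$. A
$j$-dimensional ball of radius $r$ has volume at most $(2\pi er^2/j)^{j/2}$.
Because $j\ge n/2$ and $4\pi e<35\le\sqrt n$, our ball has volume at most
$(35/\sqrt n)^{j/2}\le\beta_0$. At the endpoint $t=T$, a Gaussian integral gives
\[
 |J(T)|\le2\int_Ye^{-2T\omega|x-c|^2}\dd x
 \le2\Big(\frac\pi{\sqrt n}\Big)^{j/2}\le2\beta_0 .
\]
Integrating \eqref{eq:Jbound} over $[0,T]$, we conclude that
\[
 |J(0)|\le2\beta_0+2\alpha^{\nu-1}\Big(\frac{|X|}{\sqrt n}+\sqrt n\,\beta_0\Big)
 +6k\beta_{\nu-1}
 \le\alpha^\nu|X|+10k\beta_{\nu-1}.
\]
The last step uses $\alpha\le1$, $\beta_0\le\beta_{\nu-1}$ and $k\ge n$. This
completes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

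Throughout, $n$ is sufficiently large. Put
\[
 M\coloneqq n^{\sqrt n/40},\qquad
 \sigma\coloneqq M^{-15}=n^{-3\sqrt n/8},\qquad
 S\coloneqq|x|^2-|y|^2 .
\]
Integrals with no stated domain are over $[0,1]^{2n}$.

\medskip\noindent\emph{Step 1: exponentials of positive ridge sums.}
Take $m=\lfloor\sqrt n\rfloor$ and $k\le M$ in \eqref{eq:osc}. The first term is
$n^{-(1/2-o(1))\sqrt n}$, and the second is at most $n^{n/40-n/8+o(n)}$. Hence
\begin{equation}\label{eq:half}
 \bigg|\int_{[0,1]^n}e^{\ii(G(x)+n|x|^2)}\dd x\bigg|\le\sigma
\end{equation}
for every positive ridge sum $G$ on $\R^n$ with at most $M$ terms.

Now let $G$ be such a sum on $\R^{2n}$, and let $\lambda\in\R$. If
$\lambda\ge0$, we fix $y$ and apply \eqref{eq:half} to $\lambda G(\cdot,y)$. If
$\lambda<0$, we take the complex conjugate, fix $x$, and apply \eqref{eq:half}
to $|\lambda|G(x,\cdot)$. In both cases,
$|\int e^{\ii(\lambda G+nS)}|\le\sigma$. Exchanging $x$ and $y$ gives the same
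bound with $-S$ in place of $S$. Therefore
\begin{equation}\label{eq:char}
 \Big|\int e^{\ii\lambda G}f_n\Big|\le\sigma\qquad\text{for all }\lambda\in\R.
\end{equation}
In particular, $|\int f_n|\le\sigma$. If
$\chi(p)=\int_\R\widehat\chi(\lambda)e^{\ii\lambda p}\dd\lambda$ with
$\widehat\chi\in L^1(\R)$, then \eqref{eq:char} implies
\begin{equation}\label{eq:fourier}
 \Big|\int\chi(G)f_n\Big|\le\sigma\|\widehat\chi\|_{L^1}.
\end{equation}

\medskip\noindent\emph{Step 2: spiking neurons.}
Let $v$ be a sink of an affine SNN of depth one and complexity at most $M$. Its
arrival times are affine functions bounded by $2M^2$ on the cube. It fires at
most $M$ after the earliest of them. With $K\coloneqq3M^2$, we thus have
$P_v(-K)=0$ and $|t_v|\le K$. Convexity in time gives
\begin{equation}\label{eq:slope}
 P_v(\tau)\ge1+\frac{\tau-t_v}{2K}\qquad(\tau\ge t_v).
\end{equation}
Let $\delta\coloneqq\sigma^{2/3}$ and
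$\chi\coloneqq\delta^{-1}\one_{[-1-\delta/2,\,1+\delta/2]}*
\one_{[-\delta/2,\,\delta/2]}$. This function takes values in $[0,1]$, equals
$1$ on $[0,1]$, and vanishes on $[1+\delta,\infty)$. The Cauchy--Schwarz
inequality and Plancherel's theorem give
$\|\widehat\chi\|_{L^1}\le\sqrt{3/\delta}$. By \eqref{eq:slope},
\[
 0\le\int_{-K}^K\chi(P_v(\tau))\dd\tau-(t_v+K)\le2K\delta
\]
at every input. For fixed $\tau$, the potential $P_v(\tau)$ is a positive ridge
sum with at most $M$ terms. Hence \eqref{eq:fourier} yields
\[
 \Big|\int t_vf_n\Big|\le K\sigma+2K\delta+2K\sigma\sqrt{3/\delta}
 \le7K\sigma^{2/3}=21M^{-8}.
\]
The decoder has at most $M$ coefficients and a bias, each at most $M$ in
absolute value. Therefore $|\int Rf_n|\le21M^{-6}+M\sigma\le M^{-5}$, which is
\eqref{eq:corr}.

\medskip\noindent\emph{Step 3: sign-constrained ReLU networks.}
A unit in the second hidden layer has the form $\varrho(b\pm G)$. Here
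$|b|\le M$, and $G$ is a positive ridge sum with at most $M$ terms and values in
$[0,K']$, where $K'\coloneqq2M^4$. The function
$p\mapsto\varrho(b\pm p)-\varrho(b)$ on $[0,K']$ extends to a $1$-Lipschitz
function $\chi$ supported in $[0,2K']$. We have
$\|\widehat\chi\|_{L^1}\le CK'$ for a universal $C$. Indeed, for $K'=1$ this
follows from the Cauchy--Schwarz inequality and Plancherel's theorem applied to
$\chi$ and $\chi'$, and the general case follows by scaling. By
\eqref{eq:fourier},
\[
 \Big|\int Rf_n\Big|\le M^2(CK'+M)\sigma+M\sigma\le M^{-5}.
\]

\medskip\noindent\emph{Step 4: the error for $f_n$.}
Define
\[
 \phi(\lambda)\coloneqq\int\cos(\lambda S)
 =\bigg|\int_{[0,1]^n}e^{\ii\lambda|x|^2}\dd x\bigg|^2\ge0 .
\]
Then $\|f_n\|_{L^2}^2=(1+\phi(2n))/2\ge1/2$. The first bound in \eqref{eq:errf}
follows from \eqref{eq:corr} by expanding the square. The second follows from
$\|R-f_n\|_{L^1}\ge\int(f_n-R)f_n$, which holds since $|f_n|\le1$.

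\medskip\noindent\emph{Step 5: the error for $g_n$.}
We have $\int S^2=8n/45\le n$. Thus $|\phi''|\le n$, and $\phi(\lambda)\ge1/2$
for $|\lambda|\le n^{-1/2}$. Moreover, $\phi(n)\le\sigma^2$ by \eqref{eq:half}.
The identity $|s|=\frac2\pi\int_0^\infty(1-\cos\lambda s)\lambda^{-2}\dd\lambda$
and Fubini's theorem give
\[
 \int|S|f_n=\frac2\pi\int_0^\infty\frac{q(\lambda)}{\lambda^2}\dd\lambda,
 \qquad
 q(\lambda)\coloneqq\phi(n)-\frac{\phi(n+\lambda)+\phi(n-\lambda)}2 .
\]
We use $q(\lambda)\le n\lambda^2/2$ for $\lambda\le\sigma$, and
$q(\lambda)\le\sigma^2$ for $\lambda>\sigma$. On $[n-n^{-1/2},n]$, we have the
better bound $q(\lambda)\le\sigma^2-1/4$. Consequently,
\[
 \int|S|f_n\le\frac2\pi\Big(n\sigma-\frac14n^{-5/2}\Big).
\]
Next, $|\int|x|^2f_n|\le n\sigma$, as one sees by integrating first in $y$ and
using \eqref{eq:half} with $G=0$. The same bound holds for $|y|^2$. Since
$2g_n=|x|^2+|y|^2+|S|$ and $4\pi<13$, we obtain
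$\int g_nf_n\le-n^{-5/2}/13$. Hence
\[
 \|R-g_n\|_{L^1}\ge\int(R-g_n)f_n\ge\tfrac1{13}n^{-5/2}-M^{-5}
 \ge\tfrac1{14}n^{-5/2}.
\]
This proves \eqref{eq:errg}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the following observation from \cite[Lemma 5.1]{NDP}, which is immediate
from \eqref{eq:model}. If all weights of a neuron $v$ equal $1/\delta$ and its
arrival times are $\tau_1,\dots,\tau_k$, then
\begin{equation}\label{eq:min}
 0\le t_v-\min\{\tau_1,\dots,\tau_k\}\le\delta .
\end{equation}
The next lemma expands a Lipschitz function in minima.

\begin{lemma}\label{lem:grid}
Let $F\colon[0,1]^q\to[-\Lambda,\Lambda]$ be $\Lambda$-Lipschitz for the maximum
norm. Let $1/h\in\N$ and $\Gamma\coloneqq\{0,h,\dots,1+h\}^q$. For
$\theta\in\Gamma$, put $\mu_\theta(s)\coloneqq\min_{b}(\theta_b-s_b)$. There are
coefficients with $|c_\theta|\le2^q\Lambda$ such that, for all $s\in[0,1]^q$,
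\[
 \bigg|F(s)-\sum_{\theta\in\Gamma}\frac{c_\theta}h
 \big(\min\{\mu_\theta(s),h\}-\min\{\mu_\theta(s),0\}\big)\bigg|\le2\Lambda h .
\]
\end{lemma}

\begin{proof}
Extend $F$ to $\R^q$ by projecting onto the cube. Let $F_h$ equal $F$ on
$\Gamma$ and $0$ elsewhere, and put
\[
 c_\theta\coloneqq\sum_{e\in\{0,1\}^q}(-1)^{e_1+\dots+e_q}F_h(\theta+he).
\]
Telescoping gives $\sum_{\theta\ge\theta'}c_\theta=F(\theta')$ for
$\theta'\in\Gamma$, where the order is coordinatewise. For $r\in[0,h]$, let
$\theta'(r)\in\Gamma$ be the result of rounding each $s_b+r$ up to a multiple of
$h$. Then $\sum_\theta c_\theta\one_{\{\mu_\theta(s)\ge r\}}=F(\theta'(r))$,
which is within $2\Lambda h$ of $F(s)$. Averaging over $r\in[0,h]$ proves the
claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $p\coloneqq\lceil\sqrt n\rceil$. Split each of $x$ and $y$ into at most $p$
blocks of at most $p$ coordinates. Call the blocks $u_1,\dots,u_q$, so that
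$q\le2p$, and put $s_b\coloneqq|u_b|^2/p\in[0,1]$. Both targets have the form
$F(s)$, where $F$ satisfies the assumptions of Lemma~\ref{lem:grid} with
$\Lambda=8n^2$.

Let $h\coloneqq n^{-6}$, and define
\[
 \tilde s_b\coloneqq\frac1p\max_\gamma\big(2\gamma\cdot u_b-|\gamma|^2\big)
 =s_b-\frac1p\min_\gamma|u_b-\gamma|^2,
\]
where $\gamma$ ranges over the vectors with coordinates in $\{0,h,\dots,1\}$.
Then $\tilde s_b\in[0,1]$ and $|\tilde s_b-s_b|\le h$. Lemma~\ref{lem:grid},
applied at $\tilde s$, approximates $F(s)$ with error at most
$3\Lambda h\le n^{-3}/2$ for large $n$.

The approximant is a linear combination of $n^{O(\sqrt n)}$ terms, with
coefficients of size $n^{O(\sqrt n)}$. Each term is a minimum of
$n^{O(\sqrt n)}$ affine functions of $(x,y)$ with bounded coefficients. We
replace each minimum by one neuron, using \eqref{eq:min} with
$\delta=n^{-C'\sqrt n}$. For a large enough universal $C'$, this adds at most
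$n^{-3}/2$ to the error.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:remedies}}\label{app:remedies}

In this subsection, all functions are considered on $[0,1]^N$. The universal
constant $C$ may change from one occurrence to the next. A \emph{first-layer
neuron} is one whose presynaptic neurons are all input neurons. Its arrival
times can be arbitrary affine functions of the input, including constants.

On the cube, an affine function $\ell$ equals $\varrho(\ell+K)-K$ whenever
$K\ge\sup|\ell|$. Adding an affine function to a positive ridge sum therefore
gives a positive ridge sum, at polynomial cost. The piecewise linear interpolant
of a convex function of one variable is an affine function plus a nonnegative
combination of ReLUs. In particular, interpolating the squares with mesh $h$,
where $1/h\in\N$, gives
\begin{equation}\label{eq:E}
 E(x)\coloneqq\sum_{l=1}^N\Big(h\varrho(x_l)
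 +2h\sum_{j=1}^{1/h-1}\varrho(x_l-jh)\Big),
 \qquad 0\le E\le N,\qquad\big|E(x)-|x|^2\big|\le Nh^2 .
\end{equation}
We need three lemmas.

\begin{lemma}\label{lem:convexify}
Let $\varphi$ be a ridge sum of complexity at most $M$, and let
$\zeta\in(0,1/2)$. There are a number $0\le\Lambda\le(M/\zeta)^C$ and a positive
ridge sum $G$ of complexity at most $(M/\zeta)^C$ such that
$|\varphi(x)+\Lambda|x|^2-G(x)|\le\zeta$.
\end{lemma}

\begin{proof}
It suffices to treat one term $-\varrho(a\cdot x-b)$ with accuracy $\zeta/M^2$.
Let $\varrho_\delta$ be the average of the shifts of $\varrho$ over
$[-\delta,\delta]$. Then $|\varrho_\delta-\varrho|\le\delta$, and
$\varrho_\delta'$ is Lipschitz with constant $1/(2\delta)$. By Lagrange's
identity,
\[
 -\varrho_\delta(a\cdot x-b)+\frac{|a|^2|x|^2}\delta
 =\Big(\frac{(a\cdot x)^2}\delta-\varrho_\delta(a\cdot x-b)\Big)
 +\frac1\delta\sum_{l<l'}(a_lx_{l'}-a_{l'}x_l)^2 .
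\]
Each summand on the right is a convex function of one linear form. Its range and
Lipschitz constant are polynomial in $M/\delta$. We choose $\delta=\zeta/(2M^2)$
and interpolate each summand on a grid of polynomial size.
\end{proof}

\begin{lemma}\label{lem:neuron}
Let $G$ be a positive ridge sum of complexity at most $M$, and let
$\zeta\in(0,1/2)$. For every $0<\eta\le(\zeta/M)^C$, there are first-layer
neurons $v,v'$ with positive weights and complexity polynomial in $1/\eta$ such
that
\[
 |t_v|\le\tfrac12,\qquad|t_v/\eta+G|\le\zeta,\qquad
 |t_{v'}/\eta+\varrho(G)|\le\zeta .
\]
\end{lemma}

\begin{proof}
Write $G=b+\sum_lc_l\varrho(\ell_l)$. We first delete all terms with
$c_l<\zeta/(4M^3)$, which changes $G$ by at most $\zeta/2$. Put
$G_\tau\coloneqq b+\sum_lc_l\varrho(\tau+\ell_l)$. Choose $K\ge1$, polynomial in
$M$, that bounds $|b|$, $\sum_lc_l$ and $G_1-b$. We may assume
$\eta\le1/(4K)$.

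The neuron $v$ receives spikes at the times $-\ell_l(x)$, with weights
$c_l/(4K)$. It receives one more spike at the constant time
$\tau_0\coloneqq-\eta(4K+b)\le-3K\eta$, with weight $1/(4K\eta)$. Then
$P_v(\tau)\le1/4$ for $\tau\le\tau_0$, and
\[
 P_v(\tau)=1+\frac{\tau/\eta+G_\tau}{4K}\qquad(\tau\ge\tau_0).
\]
Since $|G_\tau|\le2K$ for $\tau\le1$, it follows that $|t_v|\le2K\eta\le1/2$ and
$t_v=-\eta G_{t_v}$. Hence $|t_v/\eta+G_0|\le K|t_v|\le2K^2\eta$.

To obtain $v'$, add a synapse with arrival time $0$ and weight $\eta^{-2}$. Then
$\min\{t_v,0\}\le t_{v'}\le\min\{t_v,\eta^2\}$. Therefore
$|t_{v'}/\eta+\varrho(G_0)|\le(2K^2+1)\eta$. Both errors are at most $\zeta/2$
in the stated range of $\eta$.
\end{proof}

\begin{lemma}\label{lem:gate}
Let $v$ be a first-layer neuron with positive weights and complexity at most
$M$. Let $E$ be as in \eqref{eq:E} with $h\ge1/M$, and let $1/M\le s\le M$.
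There are first-layer neurons $v_1,v_2$ of complexity at most $M^C$ such that
\[
 t_{v_1}-t_{v_2}=t_v\,\one_{\{E<s\}} .
\]
Both fire for every input. Each has exactly one synapse of negative weight, and
its arrival time is $0$.
\end{lemma}

\begin{proof}
Write $E=\sum_lc_l\varrho(\ell_l)$. Choose $K\ge1$, polynomial in $M$, that
bounds all $|\ell_l|$ and $|\sum_lc_l\ell_l|$. The neuron $v_1$ has a first
group of synapses, with total potential
\[
 Q(\tau)\coloneqq\frac1s\bigg[\sum_lc_l\,\varrho(\tau+\ell_l)
 +\varrho\Big(\tau-K-\sum_lc_l\ell_l\Big)
 -\Big(1+\sum_lc_l\Big)\varrho(\tau)\bigg].
\]
This potential is nondecreasing for $\tau\le0$, and $Q(0)=E/s$. It is
nonincreasing for $\tau\ge0$. For $\tau\ge2K$, it equals the constant $-K/s$.

The second group consists of the synapses of $v$, with their weights multiplied
by $1+K/s$. They are delayed by a common polynomial amount $T$, chosen so that
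all of them arrive after time $2K$.

If $E\ge s$, then $v_1$ fires by time $0$, at a time determined by $Q$ alone. If
$E<s$, it does not fire by time $2K$. From then on, its potential is
$(1+K/s)P_v(\tau-T)-K/s$, so it fires at time $T+t_v$.

Construct $v_2$ with the same $Q$ and $T$, replacing $v$ by a neuron that always
fires at time $0$. One synapse of weight $1$ and arrival time $-1$ gives such a
neuron. Subtracting the two spike times proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:remedies}]
Networks can be placed side by side and added in the decoder, and they can share
the inhibitory neuron. It therefore suffices to approximate one unit
$\varrho(\varphi)$ with error $\varepsilon/M^2$. By Lemma~\ref{lem:convexify},
we may replace this unit by
\[
 \varrho(G-\Lambda|x|^2),
\]
where $G$ is a positive ridge sum. Here and below, the accuracy parameters are
chosen one after another, each polynomially small in terms of the preceding
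ones. There are boundedly many such choices, so all complexities remain
polynomial in $M/\varepsilon$.

\emph{(iii)} On $\Omega$, the function $G-\Lambda|x|^2$ agrees with a positive
ridge sum. We apply Lemma~\ref{lem:neuron} and decode $-t_{v'}/\eta$.

For the other two parts, we use \eqref{eq:E} to replace the unit by
$\varrho(G-\Lambda E)$.

\emph{(i)} Apply Lemma~\ref{lem:neuron} to $G$ and to $E$, with a common $\eta$.
This gives spike times $t_1,t_2\in[-1/2,1/2]$ such that
$\varrho((-t_1+\Lambda t_2)/\eta)$ is within $(1+\Lambda)\zeta$ of
$\varrho(G-\Lambda E)$. Regard this expression as a function of
$s\coloneqq(1/2-t_1,\,1/2-t_2)\in[0,1]^2$. Its size and Lipschitz constant are
polynomial. Apply Lemma~\ref{lem:grid} with $q=2$ and a sufficiently fine mesh
$h'$. For $r\in\{0,h'\}$,
\[
 \min\{\mu_\theta(s),r\}
 =\min\{t_1+\theta_1,\;t_2+\theta_2,\;r+\tfrac12\}-\tfrac12 .
\]
By \eqref{eq:min}, the minimum on the right is approximated by one neuron in the
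second layer, with delays $\theta_1,\theta_2\ge0$ and one constant input spike.
Polynomially many such neurons are needed.

\emph{(ii)} Let $\Delta>0$ be polynomially small. With error at most
$\Lambda\Delta$, the function $\varrho(G-\Lambda E)$ equals
\[
 \sum_{r\in\{0,\Delta,2\Delta,\dots\},\ r\le N}
 \varrho(G-\Lambda r)\big(\one_{\{E<r+\Delta\}}-\one_{\{E<r\}}\big).
\]
At each input, exactly one of the brackets is nonzero. By
Lemma~\ref{lem:neuron}, we may replace each $\varrho(G-\Lambda r)$ by
$-t_{v_r}/\eta$, for a first-layer neuron $v_r$ with positive weights. The
indicator $\one_{\{E<0\}}$ vanishes. Lemma~\ref{lem:gate} realizes every other
product of a spike time with an indicator exactly. All the negative synapses can
come from the same input neuron.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}\label{app:full}

The lower bounds follow from \eqref{eq:errf} and \eqref{eq:errg}, since
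$n^{-5/2}/14>n^{-3}$ for large $n$. The upper bound in the first statement is
Theorem~\ref{thm:upper}.

Let $E$ be as in \eqref{eq:E}, with $N=n$ and a polynomially small mesh. Then
$g_n$ is approximated by $\varrho(E(x)-E(y))+\varrho(E(y))$. Likewise, $f_n$ is
approximated by a piecewise linear interpolant of $s\mapsto\cos(ns)$ on
$[-n,n]$, evaluated at $E(x)-E(y)$. Both approximants are ReLU networks with two
hidden layers, and they reach error $n^{-3}/2$ with polynomial complexity. This
gives the upper bound in the fourth statement. Parts (i) and (ii) of
Theorem~\ref{thm:remedies} give those in the second and third.

Finally, apply Lemma~\ref{lem:neuron} to $E(x)$ and $E(y)$ with a common $\eta$,
obtaining spike times $t_1$ and $t_2$. A third neuron approximates
$\min\{t_1,t_2\}$ by \eqref{eq:min}. Its spike time, multiplied by $-1/\eta$,
approximates $g_n$ to accuracy $n^{-3}$ with polynomial complexity. \qed

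\end{document}
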